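# Counterweight: Lookahead and the Number of Builders a Truthful, Sybil-Proof Block Auction Can Sustain

Claude

*Autonomous unpublished manuscript*

## Abstract

Private order flow pushes Ethereum's builder market toward monopoly: users favor builders that get their transactions included, and those builders then win more blocks. Mao, Zhang, Venkatakrishnan and Lin observed that a builder can reserve the block of a future proposer. We ask how many builders can survive when reservations reach $c$ slots ahead. We consider all anonymous, truthful, Sybil-proof auctions that fill every slot and pay no subsidies. In our model, order-flow values are independent exponentials that persist for many slots, and market shares follow a replicator dynamic. Builders maximize current payoffs, and block space is not scarce.

Let $k=c+1$. For $c=0$, monopoly results from almost every start. For $c\ge1$, we construct an auction with arbitrarily small welfare loss that drives almost every market of at least $k$ builders to exactly $k$ builders with equal shares. Conversely, no auction in the class sustains more than $O(k\log^2 k)$ builders. The maximum is $\Theta(k)$ among auctions that use at least half of the reservation capacity. It is exactly $k$ among auctions in which scaling up the rival bids never helps a builder.

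## 1 Introduction

Proposer-builder separation (PBS) protects the decentralization of Ethereum's validators by handing block construction to specialized builders. The builder market has itself become highly concentrated. One cause is a feedback loop: private transactions help a builder win blocks, and winning blocks attracts private transactions.

Existing theory is pessimistic about correcting this through auction design. Wang et al. [2] show that the feedback leads to monopoly in a model of today's auction. Pai and Resnick [3] find that selling a slot ahead of time strengthens the strongest builder. Pan et al. [4] prove that the second-price auction is the only symmetric, truthful, Sybil-proof way to allocate a single item in full.

Flashback [1] enlarges the design space. Proposers are known in advance, so a builder can keep a transaction from expiring by reserving a later block for it. That paper analyzes one reservation policy, with two builders and one slot of lookahead, and exhibits a fixed point that favors the reserving builder. It leaves longer lookahead and the choice of auction open.

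We study what any truthful, Sybil-proof auction can achieve with reservations. We follow the market shares over time, because a fixed point need not attract them. In the model of §3, with lookahead $c$ and $k=c+1$, our contributions are:

- **An auction that decentralizes.** For $c\ge1$ we present Counterweight, which is truthful, Sybil-proof and nearly efficient. When its parameter is small enough, almost every market of at least $k$ builders converges to $k$ equal shares (Theorem 4). Without lookahead, no auction in our class sustains even two builders.
- **A nearly matching limit.** No auction in the class sustains more than $O(k\log^2(2k))$ builders, whatever welfare it gives up. The bound is $O(k)$ if at least $k/2$ builders are served on average (Theorem 6). The main tool is a structural lemma for Sybil-proof auctions with several winners.
- **An exact bound for conventional auctions.** If scaling up the rival bids never helps a builder, the maximum is exactly $k$. Such auctions can preserve equal shares but cannot make them attracting (Theorem 7).

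## 2 Background

**Private order flow.** Each Ethereum slot has one proposer, who publishes one builder's block. A transaction sent privately to a builder can appear only in that builder's blocks. Public transactions are equally available to all builders, so we leave them out.

**Future-block auctions.** In Flashback, the proposer of slot $t+1$ may commit during slot $t$ to publish a given builder's block. The analysis in [1, §5] assumes that a private transaction expires unless it is included at once or reserved in this way. Private values there are exponential, with means that sum to one and are proportional to the builders' scores.

**Sybil attacks.** A builder can bid under many identities at no cost. A rule that simply hands out equal turns is therefore captured by whoever registers the most identities.

## 3 Model

### 3.1 System Model

**Reservation model.** Every slot is assigned to a builder. Builder $i$ is *covered* in slot $t$ if it builds that slot or holds a commitment for one of the slots $t+1,\dots,t+c$. Transactions that reach a covered builder are included, and all others expire. Block space is not binding.

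Between $1$ and $k=c+1$ builders are covered in any slot. Conversely, any nonempty set of at most $k$ builders can be kept covered by giving them slots in rotation.

**Builder model.** There are $m$ active builders, with shares $\mu_i>0$ that sum to one. Time is divided into long periods. In a period, builder $i$ receives private flow worth $\theta_i=\mu_iZ_i$ per slot, where the $Z_i$ are independent exponentials of mean one. The *level* $\theta_i$ is private information, and the builder maximizes its expected payoff in the current period.

Unlike [1], we let a draw persist for many slots. We neglect the $O(c)$ slots at the boundary between periods.

**Auction model.** The protocol fixes an auction, and proposers follow it. An *auction* is a measurable rule that maps each finite nonempty list of positive bids to:

- a random set $S$ of bidders with $1\le|S|\le k$, which represents the covered set in a typical slot;
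- expected payments $p_i$ per slot.

Write $q_i=\Pr(i\in S)$. The auction is *admissible* if three conditions hold.

1. It is anonymous: permuting the bids permutes the outcome.
2. At every list of bids $\theta$, we have $0\le p_i\le\theta_iq_i$.
3. It is truthful and Sybil-proof. A builder of level $v$ that submits a finite collection $T$ of bids earns $v\Pr(S\cap T\ne\emptyset)-\sum_{a\in T}p_a$. For all rival bids, this is maximized by the single bid $v$.

Truthfulness implies that $q_i$ is nondecreasing in $\theta_i$ [5].

**User model.** The fraction of builder $i$'s flow, by value, that gets included is
$$s_i(\mu)=\mathbf E[Z_i\,q_i(\theta)].$$
Let $\bar s=\sum_i\mu_is_i$. Following [1], shares are proportional to scores. We take the score $x_i$ to be a slow moving average of included value, so $\dot x_i=\mu_is_i-x_i$. After a change of time, this gives the replicator dynamic
$$\dot\mu_i=\mu_i\,(s_i(\mu)-\bar s(\mu)).\tag{1}$$

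**Exit.** The market starts with $n$ builders. Fix $0<\varepsilon<1/n$. A builder leaves when its share falls to $\varepsilon$, and the other shares are rescaled to sum to one. Let $D_m$ be the set of $m$-builder share vectors with every share above $\varepsilon$.

### 3.2 Problem statement

An auction *sustains* $m$ builders if, for some $\varepsilon>0$, a set of starts in $D_m$ of positive measure never produces an exit. We want the largest number $N(c)$ of builders that an admissible auction can sustain. We also ask whether such an auction can restore equal shares in a market that is already concentrated.

## 4 Counterweight Auction Design

Let $c\ge1$ and $0<\varphi\le\min(1/4,1/k)$. For bidder $i$, let $r_1\ge r_2\ge\cdots$ be the other bids, padded with zeros, and set
$$\varphi_i=\varphi\,e^{-(r_1+\dots+r_{k-1})}.$$
The $k$ highest bidders win, with ties broken uniformly at random. If there are fewer than $k$ bidders, all win. Losers receive and pay nothing. Each winner receives whichever of two contracts is better at its bid, with ties going to the standard one.

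| Contract | Probability of coverage | Expected payment |
|---|---|---|
| Standard | $1-\varphi_i$ | $(1-\varphi_i)\,r_k$ |
| Premium | $1$ | $\tfrac32\,r_{k-1}$ |

The auction then leaves out at most one winner, choosing each standard winner $i$ with probability $\varphi_i$. The remaining winners reserve slots in rotation.

A builder with a large share tends to face small rival bids, so it is left out slightly more often. It cannot change $\varphi_i$ by changing its own bid. It could seek full coverage with a second identity, but the premium contract sells full coverage at least as cheaply.

Lookahead is what makes this possible. A slot withheld from one winner goes to another winner that is already covered. One builder's inclusion can therefore fall without anyone else's rising, and without leaving a slot empty.

**Lemma 1.** *Counterweight is admissible. At every profile of levels, its expected included value is at least $1-\varphi$ times the maximum possible.*

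(Proof in Appendix A)

## 5 Analysis

### 5.1 Volume and exits

We use the coordinates $y_i=\ln\mu_i$, taken modulo a common additive constant, and measure volume in these coordinates. Equation (1) becomes $\dot y=s$. Let $\Delta(\mu)$ be the divergence of this vector field.

The formula for $s_i$ makes sense for all positive vectors $\mu$. On that domain, write $\partial_j=\mu_j\,\partial/\partial\mu_j$. Let $F_i(z)=\mathbf E[q_i(\mu_iz,\theta_{-i})]$, and let $\delta_{ij}$ be the Kronecker delta.

**Lemma 2.** *For bounded measurable $g$, the function $\mathbf E[Z_ig(\theta)]$ is smooth in $\mu$, and*
$$\partial_j\mathbf E[Z_ig]=\mathbf E[Z_i(Z_j-1-\delta_{ij})g],\qquad|\partial_j\mathbf E[Z_ig]|\le3\sqrt{\mathbf E[g^2]}.\tag{2}$$
*For every admissible auction,*
$$\Delta=\sum_i\partial_is_i-\sum_i\mu_i\sum_j\partial_js_i,\tag{3}$$
$$\partial_is_i=\int_0^\infty z^2e^{-z}\,dF_i(z)\ \ge\ \max\Big\{0,\ \frac{s_i-F_i(1)}2\Big\}.\tag{4}$$

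(Proof in Appendix B)

Truthfulness thus makes the first sum in (3) expand volume. Any contraction must come from the second sum, which measures the auction's response to the overall scale of the bids.

**Lemma 3.** *(a) Suppose $\int_0^t\Delta\ge a$ along every trajectory that stays in $D_m$ during $[0,t]$. Then the starts of those trajectories occupy at most a fraction $e^{-a}$ of $D_m$.*

*(b) Let $1\le n_0\le n$. Suppose that, for each $m$ with $n_0<m\le n$, almost every start in $D_m$ produces an exit. Then almost every start in $D_n$ reaches $D_{n_0}$ in finite time.*

(Proof in Appendix C)

### 5.2 Convergence to equal shares

**Theorem 4.** *Let $c\ge1$, $n\ge k$, $0<\varepsilon<1/n$ and $0<\varphi\le\varepsilon^7/256$. Under Counterweight, from almost every start in $D_n$, exactly $k$ builders remain and each of their shares converges to $1/k$. Once $k$ builders remain, $\ln(\mu_{\max}/\mu_{\min})$ decays exponentially at rate at least $\varphi\varepsilon/5$. If $n=k$, this holds from every start in $D_k$.*

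(Proof in Appendix D)

Volume expands while more than $k$ builders are active, which forces exits. With exactly $k$ builders, the smaller of any two has the higher inclusion rate. The constants are not optimized, and the guaranteed convergence is slow when $\varepsilon$ is small.

### 5.3 A limit for all admissible auctions

Counterweight shows that the second sum in (3) can outweigh the first. To rule this out in large markets, we show that Sybil-proofness denies coverage to low bidders.

**Lemma 5.** *Consider an admissible auction and let $0<\eta\le1/2$. Suppose a list of bids contains disjoint groups $G_0=\{i\},G_1,\dots,G_L$, with $L\ge1$, such that for each $\ell\ge1$:*

- *$|G_\ell|\ge2k/\eta$;*
- *every bid in $G_{\ell-1}$ is at most $1-\eta$ times every bid in $G_\ell$.*

*Then $q_i\le(2/\eta)(2/3)^{L-1}$.*

(Proof in Appendix E)

If a low bidder is deleted, any higher bidder could recreate it as a Sybil. The auction must therefore pass that bidder's benefit on to the higher bidders, apart from overlaps in coverage. Repeating the deletion makes the benefit grow geometrically.

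**Theorem 6.** *There is an absolute constant $C$ with the following property. Let $1\le b\le k$, and suppose an admissible auction has $\mathbf E|S|\ge b$ on every list of $m$ bids. If*
$$m\ge Ck\ln^2(2k/b),$$
*then the auction does not sustain $m$ builders. More precisely, the fraction of starts in $D_m$ with no exit by time $t$ is at most*
$$\Big(\varepsilon^{-1}\exp\Big(-\frac{b^2t}{40m^2}\Big)\Big)^m.$$

(Proof in Appendix F)

Every auction satisfies the hypothesis with $b=1$. The bound on $m$ does not depend on $\varepsilon$, and the time bound is uniform over auctions.

### 5.4 Competitive auctions

Call an auction *competitive* if $q_i(\theta_i,\lambda\theta_{-i})$ is always nonincreasing in $\lambda>0$. Every truthful auction whose allocation is independent of the unit of currency is competitive, since this quantity then equals $q_i(\theta_i/\lambda,\theta_{-i})$.

**Theorem 7.** *(a) A competitive admissible auction sustains at most $k$ builders, and some such auction sustains $k$.*

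*(b) Under a competitive admissible auction with $m\ge2$, the starts that converge without an exit to any given point of $D_m$ form a null set.*

*(c) If $c=0$, no admissible auction sustains two or more builders.*

(Proof in Appendix G)

Part (c) is essentially a consequence of [4]. The restriction in part (a) cannot be removed.

**Proposition 8.** *For all sufficiently large $c$, some admissible auction sustains $k+1$ builders.*

(Proof in Appendix H)

Together, Theorems 4, 6 and 7 give $N(0)=1$ and
$$c+1\ \le\ N(c)\ \le\ C(c+1)\ln^2(2c+2).$$
Now consider auctions with $\mathbf E|S|\ge k/2$ on all lists of at least $k$ bids. Counterweight is one of them, so by Theorem 6 the maximum within this class is $\Theta(k)$. By Lemma 3(b), each upper bound also limits the number of builders that eventually remain from almost every start.

## 6 Evaluation

We illustrate the size of the effect analytically for two builders. Let $x=\mu_1>1/2$ be the leader's share.

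**No lookahead.** The higher level wins, so $s_1=1-\mathbf E[Z_1e^{-\mu_1Z_1/\mu_2}]=1-\mu_2^2$. Equation (1) becomes $\dot x=x(1-x)(2x-1)$. Any lead grows into a monopoly.

**One slot of lookahead.** Under Counterweight, builder 1 takes the premium contract only if $\theta_2\le\frac23\varphi\theta_1$. In equation (5) of Appendix D, this gives $e_1\le\frac43\varphi^2\mu_1/\mu_2$. Since $e_2\ge0$ and $(1+\mu_1)(1+\mu_2)\le9/4$,
$$s_2-s_1\ \ge\ \varphi\Big[\frac49(2x-1)-\frac{4\varphi}3\cdot\frac x{1-x}\Big].$$
For $\varphi=0.01$, the bracket is concave in $x$ and positive at $0.52$ and $0.96$. So if $\varepsilon<0.04$, a leader holding 96% of the flow is brought down to 52%, at a welfare cost of at most 1%.

## 7 Related work

### 7.1 Builder centralization

The reservation rule, exponential values and score-proportional routing come from Flashback [1]. Gupta, Pai and Resnick [6] study the centralizing effect of private order flow in a static model. Wang et al. [2] prove convergence to monopoly in a model of MEV-Boost. These works analyze particular auctions, whereas our bounds range over a class.

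Pai and Resnick [3] study the advance sale of one slot followed by resale. Our conclusion differs in a setting where one reservation covers several slots of arrivals. We do not model resale.

### 7.2 Sybil-proof mechanisms

Pan et al. [4] prove the single-item characterization and show that it fails for several units. Lemma 5 gives a quantitative restriction that survives with $k$ units. Exponential bounds from repeated splitting of identities appear earlier, in reward sharing [7] and team procurement [8]. Lemma 5 adapts that idea to unequal values and overlapping coverage.

Recent work [9, 10] obtains Sybil-proof rules that spread an allocation over several bidders by giving up dominant-strategy truthfulness. Such rules lie outside our class.

### 7.3 Game dynamics

Liouville's formula is a standard tool for excluding interior attractors of replicator and no-regret dynamics [11, 12]. Here the sign of the divergence comes from incentive constraints. Setting an agent's terms by its rivals' reports, as Counterweight does, is in the spirit of yardstick competition [13].

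## 8 Conclusion

In our model, the reservation horizon determines the number of builders that a truthful, Sybil-proof auction can sustain, up to a squared logarithmic factor. One slot of lookahead already allows an auction to reverse the feedback between two builders.

The exact value of $N(c)$ for $c\ge1$ remains open. Our results also do not cover collusion, binding block capacity, or builders who accept losses today to gain share later.

## A Proof of Lemma 1

The probabilities of being left out sum to at most $k\varphi\le1$. With fewer than $k$ bids, the premium contract is free and everyone is covered. Otherwise $|S|\ge k-1\ge1$. So the rule is an auction, and it is anonymous.

A winner has $\theta_i\ge r_k$, and a loser has $\theta_i\le r_k\le r_{k-1}$. In both cases the truthful payoff is
$$U=\max\{0,\ (1-\varphi_i)(\theta_i-r_k),\ \theta_i-\tfrac32r_{k-1}\}.$$
Payments are nonnegative and $U\ge0$, which gives condition 2.

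For condition 3, let $r_1\ge r_2\ge\cdots$ be the true rivals' bids. Let the builder submit any bids, and fix the tie-breaking.

- *None of its bids wins.* Its payoff is $0\le U$.
- *Exactly one wins.* The $k-1$ highest bids competing with that bid are $r_1,\dots,r_{k-1}$, and the $k$-th is at least $r_k$. The builder receives one of the original two coverage probabilities at no lower price, so it earns at most $U$.
- *At least two win.* At most $k-2$ true rivals win, so every winning bid is at least $r_{k-1}$. Each winning identity of the builder then faces $k$ entries of size at least $r_{k-1}$, namely $r_1,\dots,r_{k-1}$ and another of the builder's bids. It pays at least $\frac34r_{k-1}$ under either contract. The total payoff is at most $\theta_i-\frac32r_{k-1}\le U$.

Finally, the maximum included value is the sum of the winners' levels, and each winner is covered with probability at least $1-\varphi$. ∎

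## B Proof of Lemma 2

We have
$$\mathbf E[Z_ig]=\int g(\theta)\,\frac{\theta_i}{\mu_i}\prod_l\frac{e^{-\theta_l/\mu_l}}{\mu_l}\,d\theta.$$
Differentiating under the integral gives smoothness and the identity in (2). The second moment of $Z_i(Z_j-1-\delta_{ij})$ is $8$ if $j=i$ and $2$ otherwise. Cauchy–Schwarz gives the bound in (2).

On $\mathbb R^m$, put $\mu_j=e^{y_j}/\sum_le^{y_l}$, so that $\partial\ln\mu_j/\partial y_i=\delta_{ij}-\mu_i$. The Jacobian of $y\mapsto s(\mu(y))$ annihilates the all-ones vector. Its trace therefore equals the trace on the quotient, which is (3).

By (2), $\partial_is_i=\int_0^\infty z(z-2)e^{-z}F_i(z)\,dz$. Integration by parts gives the identity in (4). The integral is nonnegative because $F_i$ is nondecreasing. Since $1+z\le2z^2$ for $z\ge1$,
$$s_i=\int_0^\infty ze^{-z}F_i(z)\,dz\le F_i(1)+\int_{[1,\infty)}(1+z)e^{-z}\,dF_i(z)\le F_i(1)+2\partial_is_i.\qquad∎$$

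## C Proof of Lemma 3

The vector field is smooth and bounded in the $y$ coordinates, so it defines a smooth flow $\Phi_t$ for all real $t$. The set $D_m$ is bounded in these coordinates.

(a) Let $A$ be the set of starts in question. Then $\Phi_t(A)\subseteq D_m$, and Liouville's formula gives
$$\operatorname{vol}(D_m)\ge\operatorname{vol}(\Phi_tA)=\int_A\exp\Big(\int_0^t\Delta(\Phi_uy)\,du\Big)dy\ge e^a\operatorname{vol}(A).$$

(b) Call a point *bad* if the market started there never reaches $D_{n_0}$. We show by induction on $m$ that the bad points of $D_m$ form a null set. For $m=n_0$ there are none.

Let $m>n_0$, and consider a facet $\{\mu_j=\varepsilon\}$ of $D_m$. Rescaling the other shares is an injective affine map. By induction, the points of the facet that it sends to bad points of $D_{m-1}$ form a null subset of the facet. So do the points where two shares equal $\varepsilon$. Let $B$ be the union of these two sets, which is empty when $m=2$.

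The map $(t,y)\mapsto\Phi_{-t}(y)$, defined on $\mathbb R\times\text{facet}$, is smooth between spaces of equal dimension. It therefore sends $\mathbb R\times B$ to a null set. Every bad point of $D_m$ either lies in one of these $m$ null sets or never produces an exit. ∎

## D Proof of Theorem 4

Note that $m<1/\varepsilon$ for all $m\le n$, that $\varepsilon<1/2$, and that $\varphi\le\min(1/4,1/k)$.

**More than $k$ builders.** Let $m>k$ and $\mu\in D_m$. First consider the rule that always covers the $k$ highest bidders, and let $\Delta^0$ be its divergence. This rule is unchanged by a common scaling of the bids, so the second sum in (3) vanishes.

Let $u_i$ be the $k$-th highest level among $i$'s rivals, divided by $\mu_i$. For this rule $F_i$ is the distribution function of $u_i$, so
$$\Delta^0=\sum_i\mathbf E[u_i^2e^{-u_i}],\qquad\sum_i\mathbf E[e^{-u_i}]=\sum_i\Pr(i\text{ wins})=k.$$
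The variable $u_i$ is at least the smallest rival level, which is exponential with rate at most $m/\varepsilon$. With $\xi=\varepsilon/(2m^2)$, this gives $\Pr(u_i\le\xi)\le1/(2m)$. Hence
$$\Delta^0\ge\xi^2(k-\tfrac12)\ge\varepsilon^6/4.$$

Counterweight changes each $q_i$ by at most $\varphi$. By (2), it changes each $\partial_js_i$ by at most $3\varphi$. By (3),
$$\Delta\ge\Delta^0-6m\varphi\ge\varepsilon^6/8.$$
Lemma 3(a) shows that almost every start in $D_m$ produces an exit. By Lemma 3(b), almost every start in $D_n$ reaches $D_k$.

**Exactly $k$ builders.** Now every builder wins and $r_k=0$. Since $\mathbf E[e^{-\theta_j}]=1/(1+\mu_j)$,
$$s_i=1-\varphi\,\frac{1+\mu_i}{\prod_l(1+\mu_l)}+e_i,\qquad e_i=\mathbf E[Z_i\varphi_i\mathbf 1\{i\text{ takes premium}\}].\tag{5}$$
Builder $i$ takes the premium contract only if $\theta_j\le\varphi\theta_i$ for some $j\ne i$. On $D_k$, this has probability at most $\sum_{j\ne i}\varphi\mu_i/\mu_j\le\varphi/\varepsilon^2$. By (2),
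$$|\partial e_i/\partial\mu_l|\le3\varphi^{3/2}/\varepsilon^2\quad\text{for every }l.$$
By anonymity, $e_j(\mu)=e_i(\mu')$, where $\mu'$ exchanges coordinates $i$ and $j$. The segment from $\mu$ to $\mu'$ lies in $D_k$, so
$$|e_i-e_j|\le6\varphi^{3/2}\varepsilon^{-2}|\mu_i-\mu_j|\le\tfrac17\varphi|\mu_i-\mu_j|.$$
We have $\prod_l(1+\mu_l)\le e$ and $1/e-1/7>1/5$. Thus (5) gives
$$s_j-s_i\ge\tfrac15\varphi(\mu_i-\mu_j)\quad\text{whenever }\mu_i\ge\mu_j.$$

A smallest builder therefore has the highest inclusion rate. So $\mu_{\min}$ never decreases, and nobody else leaves. The Lipschitz function $\rho=\ln(\mu_{\max}/\mu_{\min})$ satisfies, at almost every time,
$$\dot\rho\le-\tfrac15\varphi(\mu_{\max}-\mu_{\min})\le-\tfrac15\varphi\varepsilon\rho.\qquad∎$$

## E Proof of Lemma 5

For a list $A$ and a bidder $j\in A$, let $\nu_j(A)=q_j-p_j/\theta_j\in[0,1]$ be its truthful payoff divided by its level.

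Take $a,j\in A$ with $\theta_a\le(1-\eta)\theta_j$. In the list $A-a$, builder $j$ could add a second bid $\theta_a$. Sybil-proofness gives
$$\nu_j(A-a)\ge\nu_j(A)+q_a-\Pr(a,j\in S)-p_a/\theta_j,$$
where the right side is evaluated at $A$. Also $p_a/\theta_j\le(1-\eta)(q_a-\nu_a(A))$. Therefore
$$\nu_j(A-a)-\nu_j(A)\ge\eta q_a+(1-\eta)\nu_a(A)-\Pr(a,j\in S).$$
Since $|S|\le k$, we have $\sum_j\Pr(a,j\in S)\le kq_a$. So in any group of at least $2k/\eta$ such bidders $j$, deleting $a$ raises the average of $\nu_j$ by at least
$$\tfrac12\eta q_a+\tfrac12\nu_a(A).\tag{6}$$

First delete $i$. By (6), each of $G_1,\dots,G_L$ now has average at least $v_1=\eta q_i/2$, where $q_i$ refers to the original list.

Suppose next that $\ell<L$, and that $G_\ell,\dots,G_L$ are intact with averages at least $v_\ell$. Some $a\in G_\ell$ has $\nu_a\ge v_\ell$. Delete it. By (6), each later group now has average at least $v_{\ell+1}=\frac32v_\ell$.

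At the end, $G_L$ has average at least $(\eta q_i/2)(3/2)^{L-1}$. This average is at most $1$. ∎

## F Proof of Theorem 6

Put $M=m/b$, $L=\lceil10\ln M\rceil$ and $\eta=1/(12L)$. With $K=k/b\ge1$, the hypothesis reads $M\ge CK\ln^2(2K)$. For large $C$, it makes $M$ exceed any fixed constant and gives $M\ge576KL^2$. The last inequality is equivalent to
$$\eta m/2\ge2k/\eta.\tag{7}$$
Let $h=\lfloor m/2\rfloor$, and let $I=I(\mu)$ consist of $h$ builders with the smallest shares.

**Step 1: small builders are rarely covered at their mean level.** Fix $i\in I$. At least $m/2$ rivals have $\mu_j\ge\mu_i$, so the expected number of rival levels above $\mu_i$ is at least $m/(2e)$.

Starting from $\ln\mu_i$, cut consecutive intervals $J_1,\dots,J_{2L}$ so that each contains $\eta m$ of the rivals' log-levels in expectation. This is possible because $2L\eta m=m/6<m/(2e)$. The density of each $\ln\theta_j$ is at most $1/e$, so each interval has length at least $e\eta$.

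Let $G_\ell$ be the set of rivals whose log-level lies in $J_{2\ell}$. Since $e^{-e\eta}\le1-\eta$, these groups meet the separation condition of Lemma 5 when $i$ bids $\mu_i$. By a Chernoff bound, $\Pr(|G_\ell|<\eta m/2)\le e^{-\eta m/8}$. Lemma 5 and (7) give
$$F_i(1)\le24L(2/3)^{L-1}+Le^{-m/(96L)}\le36LM^{-4}+Le^{-M/(96L)}\le M^{-3}$$
for large $M$. By (4),
$$\sum_i\partial_is_i\ge\frac12\sum_{i\in I}s_i-\frac m{4M^3}.$$

**Step 2: the response to scale is limited.** Let $\Gamma=\sum_jZ_j$ and $W=\sum_i\theta_iq_i$. Then $0\le W\le\Gamma$ and $\mathbf E[W]=\bar s$. By (2),
$$\sum_i\mu_i\sum_j\partial_js_i=\mathbf E[W(\Gamma-m-1)]\le\frac m8\bar s+\mathbf E[\Gamma^2\mathbf 1\{\Gamma>9m/8\}].$$
The last term is exponentially small in $m$. For large $m$, it is at most $1/(2m^2)\le m/(2M^3)$. Combining this with Step 1 and (3),
$$\Delta\ge\frac12\sum_{i\in I}s_i-\frac m8\bar s-\frac m{M^3}.\tag{8}$$

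**Step 3: total inclusion is bounded below.** For $a=b/m$, we have $Z_iq_i\ge aq_i-(a-Z_i)^+$ and $\mathbf E[(a-Z_i)^+]\le a^2/2$. Hence
$$\sum_is_i\ge ab-\frac{ma^2}2=\frac m{2M^2}.\tag{9}$$

**Step 4: surviving small builders must keep pace.** Consider a trajectory that stays in $D_m$ during $[0,t]$, and put $H=\ln(1/\varepsilon)$. The function $\sum_{i\in I(\mu)}\ln\mu_i$ is a minimum of finitely many smooth functions. It takes values in $[-hH,0]$, and its time derivative is $\sum_{i\in I}(s_i-\bar s)$ almost everywhere. Therefore
$$\int_0^t\sum_{i\in I}s_i\ge h\int_0^t\bar s-hH.$$
Similarly, $\sum_i\ln\mu_i$ lies in $[-mH,0]$ and has derivative $\sum_is_i-m\bar s$. With (9), this gives
$$\int_0^t\bar s\ge\frac t{2M^2}-H.$$
For $m\ge10$ we have $h/2-m/8\ge m/10$. Integrating (8) and using $M\ge40$,
$$\int_0^t\Delta\ge\frac m{10}\Big(\frac t{2M^2}-H\Big)-\frac{mH}4-\frac{mt}{M^3}\ge\frac{mt}{40M^2}-mH.$$
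Lemma 3(a) gives the stated bound, which tends to zero as $t\to\infty$. ∎

## G Proof of Theorem 7

We first show that a builder can always buy nearly full coverage. The argument adapts the many-identities argument of [4].

Let $\lambda$ be the highest of the $m-1$ rival bids, and let builder $i$ submit $R$ bids equal to $\lambda$. A rival that raised its bid to $\lambda$ would be one of at least $R+1$ equal bidders. By anonymity and monotonicity, each rival is therefore covered with probability at most $k/(R+1)$.

Since $S$ is nonempty, builder $i$ is covered with probability at least $1-mk/(R+1)$. By condition 2, it pays at most $k\lambda$ in total. Letting $R\to\infty$, Sybil-proofness shows that its truthful payoff satisfies
$$\theta_iq_i-p_i\ge\theta_i-k\max_{j\ne i}\theta_j.\tag{10}$$
In particular, $q_i\to1$ as $\theta_i\to\infty$, and so $F_i(z)\to1$ as $z\to\infty$.

(a) In a competitive auction, $\sum_{j\ne i}\partial_js_i\le0$. By (3) and (4),
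$$\Delta\ge\sum_i(1-\mu_i)\,\partial_is_i\ge0.$$
Let $m>k$, and suppose $\Delta(\mu)=0$ at a positive share vector. By (4), every $F_i$ is constant, and hence equal to $1$. Then $\mathbf E|S|=m>k$, which is impossible. So $\Delta$ has a positive minimum on the compact closure of $D_m$, and Lemma 3(a) shows that $m$ builders are not sustained.

For tightness, cover the $k$ highest bidders and charge each the highest losing bid, or zero if there is none. This auction is competitive. It is admissible because any winning identity pays at least the $k$-th highest true rival bid. With $k$ builders, every $s_i$ equals $1$ and the shares stay fixed.

(b) Suppose a set of positive measure converges to one point. By Egorov's theorem, a subset of positive measure converges uniformly, so the volume of its image tends to zero. This contradicts $\Delta\ge0$.

(c) We use the averaging argument of [4]. Let $k=1$ and $m\ge2$. By the payment identity [5] and (10),
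$$\int_0^uq_1(z,\theta_{-1})\,dz\ge u-\max_{j\ne1}\theta_j.$$
Average over $\theta_{-1}$ uniform on $(0,u)^{m-1}$. The left side averages to $u/m$, by anonymity and $|S|=1$. The right side also averages to $u/m$.

Equality therefore holds for almost all $(u,\theta_{-1})$ with $u>\max_{j\ne1}\theta_j$. Differentiating in $u$ shows that the highest bidder wins almost everywhere. The functions $s_i$ are thus those of the second-price auction, and (a) applies. ∎

## H Proof of Proposition 8

Let $k\ge4$, and define an auction by the number of bids.

- With at most $k$ bids, everyone is covered for free.
- With at least $k+2$ bids, run a second-price auction with one winner.
- With exactly $k+1$ bids, let $f_i=3/4$ if the other bids sum to more than $k/(k+1)$, and $f_i=1/2$ otherwise. Bidder $i$ is covered with probability $f_i$ for free, unless it strictly prefers sure coverage at the highest rival bid $r_1$. In that case it buys sure coverage.

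With $k+1$ bids, only a bidder with $\theta_i>2r_1$ buys sure coverage. Hence $1\le\sum_iq_i\le1+3k/4\le k$. Systematic sampling in a uniformly random order realizes these marginals anonymously, with $|S|$ equal to the floor or ceiling of their sum.

The auction is admissible. A builder with fewer than $k$ rivals already has free, sure coverage. With exactly $k$ rivals, a single bid selects from a fixed menu, and several bids earn at most $(\theta_i-r_1)^+$, which that menu already guarantees. With more rivals, the builder faces a second-price auction.

Consider $k+1$ equal shares. By symmetry this is a fixed point, and the Jacobian in the $y$ coordinates is $\partial_1s_1-\partial_2s_1$ times the identity. Let $\Gamma=Z_2+\dots+Z_{k+1}$. If $q_1$ were always $f_1$, then (2) and the central limit theorem would give
$$\partial_1s_1=0,\qquad\partial_2s_1=\frac{\mathbf E[(\Gamma-k)^+]}{4k}=\frac{1+o(1)}{4\sqrt{2\pi k}}.$$
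In fact $q_1\ne f_1$ only if $Z_1>2\max_{j>1}Z_j$, an event of probability $2/((k+1)(k+2))$. By (2), this changes each derivative by $O(1/k)$.

So $\partial_1s_1-\partial_2s_1<0$ for large $k$. The fixed point is asymptotically stable, and an open set of starts never produces an exit. ∎
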